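# Local Search and Truncated-Cost Annealing Give Almost Minimum Total State Space on Belief Graphs of Bounded Weighted Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how close a search over elimination orderings comes to the minimum total state space of a belief graph. Suppose that the graph has some triangulation in which every clique has at most $M$ states. We show that an ordering which cannot be improved by relocating $M^{O(1)}/\varepsilon$ vertices is within a factor $1+\varepsilon$ of the minimum. The dependence on $\varepsilon$ is optimal.

It follows that simulated annealing with ordinary interchanges, at one constant temperature and from any initial ordering, is a polynomial-time approximation scheme for every fixed $M$. For this the charge for oversized cliques must be truncated. We prove that constant-temperature annealing can need exponential time without the truncation, and that it can need exponential time to reach the exact minimum with or without it.

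**Key words.** graph triangulation, belief networks, total state space, elimination orderings, local search, simulated annealing.

# Chapter 1. Introduction

## 1.1 Background

The cost of evidence propagation in a belief graph is governed by the total state space of the cliques of a triangulation. Minimising this quantity is NP-hard (Wen 1990). Kjærulff (1990) compared a range of methods and obtained his best triangulations by annealing over elimination orderings at a constant low temperature. Strict descent with a large neighbourhood did nearly as well. He asked how far computed triangulations are from the minimum, and used annealing itself as the yardstick. Later studies of annealing on orderings, such as Klemm (2020), are also experimental.

The published guarantees known to us concern purpose-built algorithms and the largest clique. Becker & Geiger (1996) approximate its logarithmic size within a constant factor, which bounds the total state space by a power of the minimum. Korhonen (2021) and Korhonen & Lokshtanov (2023) reduce the width of a decomposition by specially computed local improvements. For other problems annealing has a mixed record. It is an approximation scheme for matchings (Sasaki & Hajek 1988), but it can fail to find maximum independent sets even in forests (Chen, Mikulincer, Reichman & Wein 2023).

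In Chapter 2 we prove that local minima of the total state space are almost global minima, provided that the graph admits a triangulation with bounded cliques (Corollary 1). The usual argument for such results transplants a small piece of an optimal solution (Mustafa & Ray 2010; Chan & Har-Peled 2012). It does not apply directly here. Moving one vertex may alter arbitrarily many cliques, and a piece may be cheap in the optimum only because of a narrow separator far away. We show that such separators can be fetched at no expense to the cliques on the way.

In Chapter 3 we derive the guarantee for annealing with truncated cost (Theorem 2) and prove two lower bounds (Theorems 3 and 4). Our exponents are large, and for fixed $M$ dynamic programming in the manner of Arnborg, Corneil & Proskurowski (1987) is faster. The point is that a search which knows nothing about separators already comes arbitrarily close to the minimum.

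## 1.2 Terminology

Let $G=(V,E)$ be connected, with $n=|V|\ge2$. Each vertex $v$ has an integer number $q(v)\ge2$ of states. For $U\subseteq V$ put $q(U)=\prod_{v\in U}q(v)$ and $w(U)=\log_2q(U)$. We call $w(U)$ the *weight* of $U$, and note that $|U|\le w(U)$. Let $\mathrm{adj}(U)$ be the set of vertices outside $U$ with a neighbour in $U$, and put $d(U)=w(\mathrm{adj}(U))$. This function is submodular:
$$d(U\cup U')+d(U\cap U')\le d(U)+d(U').$$

Given an ordering $\#$, let $C_v$ consist of $v$ and its neighbours at the moment of its elimination. In the *elimination tree* the parent of $v$ is the earliest vertex of $C_v\setminus\{v\}$. Let $D_v$ consist of $v$ and its descendants. It is standard (Liu 1990) that $D_v$ is the component of $v$ in the graph induced by $v$ and the earlier vertices, and that $C_v=\{v\}\cup\mathrm{adj}(D_v)$.

The *total state space* $S(\#)$ is the sum of $q(C)$ over the maximal cliques $C$ of the triangulated graph. Its minimum is $S^*$, and $S^*\ge n$. Throughout, $M\ge4$ is an integer such that some ordering has $q(C_v)\le M$ for all $v$, and $m=\log_2M$. For treewidth $k$ and at most $s$ states per vertex one may take $M=s^{k+1}$.

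Given a threshold $\Lambda$, call $v$ *heavy* if $q(C_v)>\Lambda$ and *light* otherwise. Call $v$ *covered* if $C_v=C_u\setminus\{u\}$ for a light vertex $u$, which is then a child of $v$. The *charge* of $v$ is $\Lambda$ if $v$ is heavy, $0$ if it is covered, and $q(C_v)$ otherwise. The *truncated cost* $S_\Lambda(\#)$ is the sum of the charges. If no vertex is heavy, the sets $C_v$ of the uncovered vertices are the maximal cliques, so $S_\Lambda=S$. We use $\Lambda=M^6$ and $\Lambda=\infty$, and Chapter 2 applies to both.

To *relocate* a vertex is to remove it from the ordering and reinsert it elsewhere. An ordering is *$r$-optimal* if $S$ cannot be lowered by relocating at most $r$ vertices.

A *tree decomposition* is a tree whose nodes $t$ carry *bags* $B_t\subseteq V$. Every edge lies in a bag, and the nodes containing any given vertex form a non-empty subtree. Fix a connected set $R$ of nodes from which the tree is viewed. A node is *behind* $t\notin R$ if its path to $R$ contains $t$; thus $t$ is behind itself. Let $A_t$ be the intersection of $B_t$ with the next bag towards $R$, and put
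$$F_t=B_t\setminus A_t,\qquad D_t=\bigcup_{u\text{ behind }t}F_u .$$
Then $\mathrm{adj}(D_t)\subseteq A_t$. When the tree is viewed from its root, the root itself has $A_t=\emptyset$ and $D_t=V$.

# Chapter 2. Local Search

## 2.1 Orderings and Trees

Kjærulff (1990) observed that splitting a clique never increases the state space; see also Bodlaender & Fomin (2005). We need this in the following form. For a bag $B$ put $\kappa(B)=q(B)$ if $q(B)\le\Lambda$, and $\kappa(B)=2q(B)$ otherwise.

**Lemma 1** *View a tree decomposition of $G$ from its root. Suppose that an ordering places $D_u$ before $\mathrm{adj}(D_u)$ for $u=t$ and for all children $u$ of $t$. Then the total charge of $F_t$ is at most $\kappa(B_t)$.*

**Proof:** Let $v\in F_t$. Then $D_v\subseteq D_t$. A path from $v$ into $D_u$, for a child $u$, passes through $\mathrm{adj}(D_u)$, which comes after $D_u$. Hence $C_v$ avoids $D_u$, and $C_v\subseteq B_t$.

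List $F_t$ in order as $v_1,\dots,v_j$ and put $Z_i=B_t\setminus\{v_1,\dots,v_{i-1}\}$. Since $C_{v_i}\subseteq Z_i$, the charges sum to at most $2q(B_t)$. If $q(B_t)\le\Lambda$, downward induction shows that the charges of $v_i,\dots,v_j$ sum to at most $q(Z_i)$. Indeed, if $C_{v_i}=Z_i$, the later vertices of the list are covered. Otherwise both $q(C_{v_i})$ and $q(Z_{i+1})$ are at most $q(Z_i)/2$. □

Conversely, an ordering determines a rooted tree decomposition $T(\#)$. In the elimination tree, contract the edge from each covered vertex to one child that covers it. Each node $t$ then stands for a vertical path, its *block*, and its bag is $C_u$ for the earliest vertex $u$ of the block. With $e(t)=\min\{q(B_t),\Lambda\}$ we have
$$S_\Lambda(\#)=\sum_te(t).$$

We may *insert* a node with bag $C_v\setminus\{v\}$ directly above the node whose block contains $v$. The new node takes over the part of the block above $v$, if any, and the subtrees hanging from that part. With or without insertions, the tree has two properties.

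- The blocks in the subtree of a node form a set $D_v$. It precedes $\mathrm{adj}(D_v)$, which is the intersection of the node's bag with its parent's bag.
- A node with $q(B_t)>\Lambda$ has at most one vertex in its block.

All our improvements have the following form. A *postponement* chooses a vertex $v_0$ and a set $U\subseteq D_{v_0}$, and moves the vertices of $U$, in some order, to the place just after the position of $v_0$. Its *span* is the union of the paths from $U$ to $v_0$ in the elimination tree. It has *size at most $\rho$* if $|U|\le\rho$ and, for finite $\Lambda$, the span contains at most $\rho$ light vertices.

## 2.2 Improving an Ordering by Patching

Fix a connected set $R$ of nodes, the *centre*, in $T(\#)$, possibly after insertions. We view the tree from $R$. Let $Z$ be the union of the bags in $R$, and let $t_1,t_2,\dots$ be the proper ancestors of $R$ in ascending order.

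A *patch* for $Z$ has two ingredients. The first is a family of disjoint, mutually non-adjacent subsets of $V\setminus Z$, called *lumps*; we always include the empty lump. The second is a tree decomposition $P$ of the graph without the lumps, in which $\mathrm{adj}(K)$ lies in a bag for every lump $K$. Let $X$ be the set of vertices in neither $Z$ nor a lump, and let $\kappa(P)$ be the sum of $\kappa$ over the bags of $P$.

A node $t\notin R$ *shrinks* if $d(K\cap D_t)<w(A_t)$ for all lumps $K$. The patch is *tight* if $d(K\cap D_t)\le w(A_t)$ always holds, and $t$ shrinks whenever $D_t$ meets $X$.

The next lemma, and the copying of the tree in Lemma 3, are weighted forms of arguments by Bellenbaum & Diestel (2002) and Korhonen & Lokshtanov (2023).

**Lemma 2** *Every patch can be replaced by a tight patch on the same tree, without increasing $w(X)$ or the weight of any bag.*

**Proof:** Among the patches on this tree with no heavier bags, choose one minimising $w(X)$. Subject to this, minimise $\sum_{x\in X}w(x)\ell(x)$, where $\ell(x)$ is the distance from $R$ to the nearest bag containing $x$.

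Let $K$ be a non-empty lump, and let $K'$ minimise $d$ among the sets between $K$ and $V\setminus Z$. Put $K^+=K'\cup\mathrm{adj}(K')$, and let $p$ be a node of $P$ whose bag contains $\mathrm{adj}(K)$. Replace $K$ by $K'$ and every other lump $L$ by $L\setminus K^+$. Delete $K'$ from all bags. Add each $x\in\mathrm{adj}(K')$ to the bags on a path from $p$ to a bag containing $x$ or, if $x$ was in a lump $L$, to a fixed bag containing $\mathrm{adj}(L)$. The result is a patch.

No bag $B$ becomes heavier. Let $W$ be the set reachable from $K$ in $G-B$. The new bag lies in $(B\setminus K^+)\cup(\mathrm{adj}(K')\setminus W)$. Moreover
$$d(K')\le d(K'\cap W)\le w(B\cap K^+)+w(\mathrm{adj}(K')\cap W),$$
so $w(\mathrm{adj}(K')\setminus W)\le w(B\cap K^+)$, as required.

The set $X$ loses $X\cap K'$, which includes $\mathrm{adj}(K)\setminus\mathrm{adj}(K')$. It gains at most $\mathrm{adj}(K')\setminus\mathrm{adj}(K)$. Its weight therefore falls by at least $d(K)-d(K')$, so $K$ itself minimises $d$. Submodularity now gives
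$$d(K\cap D_t)\le d(D_t)+d(K)-d(K\cup D_t)\le w(A_t).$$
If equality holds, we may take $K'=K\cup D_t$ above. This removes $X\cap D_t$ from $X$ and adds at most the same weight of vertices from $A_t$, which are nearer to $R$. Our choice then forces $X\cap D_t=\emptyset$. □

For a tight patch define the *gain* at $t\notin R$ by
$$g(t)=q(F_t)\Big(q(A_t)-\max_Kq\big(\mathrm{adj}(K\cap D_t)\big)\Big).$$
It is non-negative, and at least $1$ if $t$ shrinks.

For $a\ge0$, the *working subtree* is the subtree rooted at $t_a$, or at the highest node of $R$ if $a=0$. Let $D_0$ be the union of its blocks and $A_0=\mathrm{adj}(D_0)$.

**Lemma 3** *Let a tight patch be given, and let the bags of $t_1,\dots,t_a$ have at most $\Lambda$ states. Suppose that*

1. *$t_{a+1}$ does not exist or does not shrink, or*
2. *$a=0$, $X\subseteq D_0$, and $A_0$ lies in a bag of $P$.*

*Then some postponement within $D_0$, moving only vertices of $X\cup Z\cup B_{t_1}\cup\dots\cup B_{t_a}$, gives an ordering $\#'$ with*
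$$S_\Lambda(\#')\le\kappa(P)+\sum_{t\notin R}e(t)-\sum g(t).\tag{2.1}$$
*The last sum is over the nodes $t\notin R$ of the working subtree with $q(B_t)\le\Lambda$.*

**Proof:** For each lump $K$ and each $t\notin R$ create a node $(t,K)$ with bag
$$(F_t\cap K)\cup\mathrm{adj}(K\cap D_t).$$
Join it to $(t',K)$, where $t'$ is the next node towards $R$. If $t'\in R$, join it instead to a node of $P$ containing $\mathrm{adj}(K)$. In both cases the neighbouring bag contains $\mathrm{adj}(K\cap D_t)$. Together with $P$, these copies form a tree decomposition of $G$. Call the nodes of $P$ and the copies of $t_1,\dots,t_a$ *central*.

If $t=t_{a+1}$ exists, then $D_t$ avoids $X$ and $A_0=A_t$ lies in a central bag. In case 2 this is assumed. In case 1 tightness gives $D_t\cap X=\emptyset$. Hence $\mathrm{adj}(K\cap D_t)\subseteq A_t$ for all $K$, with equality for some $K$, which proves the claim.

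Discard the copies of the nodes behind $t_{a+1}$, and attach these nodes themselves to a central bag containing $A_0$. Keep the old root. If $t_{a+1}$ does not exist, take any central node as the root. Finally, merge each remaining $(t,K)$ with $F_t\cap K=\emptyset$ into its neighbour towards $P$.

Let $U$ consist of the vertices of $D_0$ in central bags. These are among the vertices listed in the statement. Postpone $U$ to the last position of $D_0$, ordering it from the leaves upwards by the highest bag containing each vertex.

We check the hypothesis of Lemma 1 at every node.

- Below a non-central copy $(t,K)$ lies the set $K\cap D_t$, which is not moved. Its neighbours lie in $\mathrm{adj}(D_t)$, which was already later, or in $X\cap D_t$, which is postponed.
- At a central node the relevant neighbours lie in $A_0$ or come later in the order chosen for $U$.
- At a retained node the set below either contains $D_0$, or is disjoint from and non-adjacent to it. The hypothesis is therefore inherited from $\#$.

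The nodes of $P$ thus account for at most $\kappa(P)$, and a retained node $t$ for at most $e(t)$. If $q(B_t)>\Lambda$, the copies of $t$ account for at most one vertex, whose charge is at most $\Lambda$. Otherwise they account for at most
$$\sum_{K:\,F_t\cap K\neq\emptyset}q(F_t\cap K)\,q\big(\mathrm{adj}(K\cap D_t)\big)\le e(t)-g(t),$$
because a sum of integers greater than $1$ is at most their product. □

This postponement may be large, since $X$ may lie far from the centre. But every shrinking node on the way yields a gain. If there are many such nodes, the farthest of them give an improvement by themselves.

**Lemma 4** *Let $R$ be a connected set of nodes of $T(\#)$, or a single node inserted into $T(\#)$. Suppose that the bags of $R$ and of its ancestors have at most $M^5$ states. Let a tight patch have $|X|\le x$ and bags of at most $Q$ states, for integers $x$ and $Q$. Then there is a postponement of size at most*
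$$|Z|+24\,m\,(x+1)^2QM^6$$
*which either satisfies (2.1) for some $a$, or lowers $S_\Lambda$ by at least $4$.*

**Proof:** Let $a$ be maximal such that $t_1,\dots,t_a$ all shrink. Call these nodes *touched*, together with the non-ancestors $t$ for which $D_t$ meets $X$. Touched nodes shrink, belong to the working subtree, and lie on at most $x+1$ paths from $R$. The span of the postponement in Lemma 3 lies in the blocks of $R$ and of the touched nodes.

Call a touched node *small* if its bag has at most $M^6$ states, and hence at most $6m$ vertices. Put $b=3(x+1)QM^6$. If every small node has fewer than $b$ small nodes behind it, there are at most $(x+1)b$ small nodes in all. The postponement of Lemma 3 then has the stated size.

Otherwise choose a small node $t$ with at least $b$ small nodes behind it, as far from $R$ as possible. There are at most $(x+1)b$ of them. Insert a node with bag $A_t$ on the edge from $t$ towards $R$, and make it the new centre.

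Define a new patch whose lumps are the sets $K\cap D_t$ and $V\setminus(D_t\cup A_t)$. Replace each bag $B$ of $P$ by $(B\cap X\cap D_t)\cup A_t$, and merge adjacent nested bags. At most $x+1$ bags remain, so their total $\kappa$ is at most $2(x+1)QM^6$. The new patch is tight, and the nodes behind $t$ shrink exactly as before.

If $t=t_i$, apply case 1 of Lemma 3 with the ancestors $t_i,\dots,t_a$. Otherwise apply case 2. The nodes outside the new centre have total $e$ at most $S_\Lambda(\#)+M^5$, the last term allowing for an inserted old centre. The cost therefore changes by at most
$$M^5+2(x+1)QM^6-b\le-4.$$
The span lies in the blocks of the touched nodes behind $t$, which gives the size bound. □

## 2.3 Evaluating a Local Minimum

We first dispose of large cliques, by a splitting step in the spirit of Korhonen (2021).

**Lemma 5** *If $q(C_v)>M^5$ for some $v$, then a postponement of size $M^{O(1)}$ lowers $S_\Lambda$ by at least $4$.*

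**Proof:** Let $s$ be a highest node of $T(\#)$ with $q(B_s)>M^5$, and let $v$ be the last vertex of its block with $q(C_v)>M^5$. Put $A=C_v\setminus\{v\}$. Then $M^4<q(A)\le M^5$. In particular $v$ is light, so $q(B_s)\le\Lambda$. Insert a node with bag $A$ above $v$ and make it the centre.

Take a rooted tree decomposition of $G$ whose bags have at most $M$ states. For each vertex of $A$ mark a node containing it, and then mark all lowest common ancestors of marked nodes. This gives at most $10m$ marks. Form $P$ on the marks, uniting each bag with that of the nearest marked ancestor. The lumps are the components of $G$ outside the marked bags. Each has its neighbours in one marked bag or in two consecutive ones.

This patch has $w(X)\le10m^2$ and bags of at most $M^2$ states. Make it tight by Lemma 2. Since $s$ is adjacent to the centre, $\mathrm{adj}(K\cap D_s)\subseteq\mathrm{adj}(K)$ lies in a bag of $P$. Hence
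$$g(s)\ge2(M^4-M^2)\ge10mM^2+4\ge\kappa(P)+4 .$$
Also $\sum_{t\notin R}e(t)=S_\Lambda(\#)$. Both outcomes of Lemma 4 therefore lower the cost by at least $4$. □

Taking $\Lambda=\infty$, we see that all cliques of an optimal ordering have at most $M^5$ states. Let $T^*$ be the tree of such an ordering, viewed from its root, with sets $F^*_t$ and $A^*_t$. The share of a set $I\subseteq V$ in the optimum is
$$\kappa^*(I)=\sum_{t:\,F^*_t\cap I\ne\emptyset}q(F^*_t\cap I)\,q(A^*_t).$$
The shares of pairwise disjoint sets sum to at most $S^*$.

We now build a patch that imitates the optimum on $I$ while the rest of the graph waits at its lightest separators. Waiting at a minimum is an idea from the typical sequences of Bodlaender & Kloks (1996).

**Lemma 6** *Let $Z$ be the disjoint union of $I$ and $J$, where $w(J)\le10m$ and $I$ has no neighbour in $O=V\setminus Z$. Then there is a patch for $Z$ with bags of at most $M^{10}$ states, with $w(X)=O(m^3)$, and with*
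$$\kappa(P)\le\kappa^*(I)+O(m^2M^{10}).$$

**Proof:** In $T^*$ mark the root, the nodes whose blocks meet $J$, and their lowest common ancestors. A *stretch* is a non-empty path of nodes strictly between a mark and its nearest marked ancestor. Going up a stretch, the part of the bag in $J$ can only grow. Mark also the nodes at which it does. There are now $O(m^2)$ marks, and on each stretch this part is a constant set $J_0$. All remaining nodes lie in unmarked *side subtrees*.

Consider a stretch with lower mark $s$ and upper mark $s'$. Choose a node $u$ on it for which $Y=A^*_u\cap O$ is lightest. In every bag of the stretch replace the part in $O$ by $Y$. At its lower and upper ends add nodes with bags
$$B_s\cup Y\cup J_0\qquad\text{and}\qquad B_{s'}\cup Y\cup J_0 .$$
Do this for all stretches. Keep the marked bags, and delete $O$ from the bags of all side subtrees. Call the result $P$. Let $X$ be the part of $O$ that still occurs, and take the components of $O\setminus X$ as lumps.

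The occurrences of each vertex are connected, since a vertex of $O$ in both $B_s$ and $B_{s'}$ lies in $Y$. The edge above $u$ cuts the stretch of $T^*$, with its side subtrees, into two halves. A vertex of $X\cup J$ occurring in one half lies in the added bag at that end. A vertex of $X\cup J$ occurring in a side subtree of a mark lies in the marked bag. Every lump is confined to one half or to one side subtree of a mark. As $I$ has no neighbour in $O$, all remaining edges and all sets $\mathrm{adj}(K)$ lie in bags of $P$. So we have a patch.

The marked and added bags number $O(m^2)$ and have at most $M^{10}$ states each. Any other node $t$ has at most $q(F^*_t\cap I)\,q(A^*_t)\le M^5$ states, by the choice of $Y$. If $F^*_t\cap I=\emptyset$, its bag is contained in its parent's bag and we merge the two. The bounds follow. □

**Theorem 1** *There is an absolute constant $c$ with the following property. Let $G$ have a triangulation whose cliques have at most $M$ states, let $\Lambda\in\{M^6,\infty\}$, and let $0<\varepsilon\le1$. If $S(\#)>S^*+\varepsilon n$, then some postponement of size at most $M^c/\varepsilon$ lowers $S_\Lambda$.*

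**Proof:** By Lemma 5 we may assume that all cliques have at most $M^5$ states, so that $S_\Lambda(\#)=S(\#)$. Let $L=\lceil M^{c_0}/\varepsilon\rceil$ for a sufficiently large constant $c_0$. If $n\le L$, postpone all vertices into an optimal order. Assume now that $n>L$.

In $T(\#)$, repeatedly mark a lowest node whose remaining subtree has at least $L$ nodes, and set that subtree aside. Then mark the root and all lowest common ancestors of marks. There are $O(n/L)$ marks. Each component of unmarked nodes has fewer than $L$ nodes, one adjacent mark above, and at most one below.

A component with a mark below forms a group by itself. Pack the other components hanging from a common mark into groups of fewer than $2L$ nodes, all but at most one having at least $L$ nodes. Take as centres each group together with its adjacent marks, and each mark alone. These $O(n/L)$ centres cover the tree.

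For a centre $R$, let $J$ be the union of its one or two marked bags and let $I=Z\setminus J$. Vertices of $I$ occur only in the bags of the group. Hence Lemma 6 applies, and the sets $I$ of different centres are disjoint.

Make each patch tight and apply Lemma 4. As $|Z|=O(mL)$, the resulting postponements have size $M^{O(1)}/\varepsilon$. If none of them lowers the cost, (2.1) gives for every centre
$$\sum_{t\in R}e(t)\le\kappa(P)\le\kappa^*(I)+O(m^2M^{10}).$$
Summing over the centres yields $S(\#)\le S^*+O(m^2M^{10}n/L)\le S^*+\varepsilon n$, a contradiction. □

Taking $\Lambda=\infty$ and using $n\le S^*$, we obtain a guarantee for the unmodified cost.

**Corollary 1** *Let $G$ have a triangulation whose cliques have at most $M$ states, and let $r\ge M^c$. Every $r$-optimal ordering satisfies $S(\#)\le(1+M^c/r)\,S^*$.*

# Chapter 3. Stochastic Search

## 3.1 Annealing at a Constant Temperature

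In each step the annealing algorithm proposes a perturbation of the current ordering. At temperature $\tau>0$, an increase $\Delta$ of the cost is accepted with probability $e^{-\Delta/\tau}$, and other proposals are always accepted. The algorithm returns the visited ordering of least total state space.

Kjærulff's cost is $\log_2S$; we use $\log_2S_\Lambda$. Proposals are symmetric, so each step is reversible with respect to
$$\pi(\#)\propto S_\Lambda(\#)^{-\theta},\qquad\theta=\frac1{\tau\ln2}.$$
We require that each interchange of two consecutive vertices be proposed with probability at least $n^{-2}$. The proposal rule may vary with time according to a fixed schedule. This includes uniformly chosen interchanges or relocations within a window of fixed or shrinking width.

**Theorem 2** *Let $G$ have a triangulation whose cliques have at most $M$ states, and let $0<\varepsilon\le1$ and $0<\delta<1$. Put*
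$$\Lambda=M^6,\qquad\rho=\lceil M^c/\varepsilon\rceil,\qquad\theta=\Lambda n\ln(4n^{2\rho}).$$
*From any initial ordering, annealing with cost $\log_2S_\Lambda$ visits an ordering with $S\le(1+\varepsilon)S^*$ within*
$$n^{M^{O(1)}/\varepsilon^2}\big(1+\ln(1/\delta)\big)$$
*steps, with probability at least $1-\delta$.*

**Proof:** Let $\Gamma$ be the set of orderings with $S\le(1+\varepsilon)S^*$. For an ordering $x\notin\Gamma$, let $\varphi(x)$ be the result of an improving postponement from Theorem 1. Carry it out by sliding the vertices of $U$ to their places one at a time. This gives a path from $x$ to $\varphi(x)$ of at most $\rho n$ interchanges of consecutive vertices.

Along this path, $D_v$ and hence $C_v$ are unchanged for every $v$ outside the span. Among these vertices only the parent of $v_0$ can cease to be covered. The charge of a heavy vertex cannot rise. The cost $S_\Lambda$ therefore never exceeds $S_\Lambda(x)+\Lambda(\rho+1)$.

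At most $\nu=n^{2\rho}$ orderings lie within $\rho$ relocations of a given one. Since $n\le S_\Lambda\le\Lambda n$, every $y$ on the path satisfies
$$\frac{\pi(x)}{\pi(y)}\le\Big(1+\frac{\Lambda(\rho+1)}n\Big)^\theta\le H:=(4\nu)^{\Lambda^2(\rho+1)},$$
and at its end
$$\frac{\pi(x)}{\pi(\varphi(x))}\le\Big(1-\frac1{\Lambda n}\Big)^\theta\le\frac1{4\nu}.$$

We now use a variant of the path method of Jerrum & Sinclair (1989). Let $f$ vanish on $\Gamma$, put $\varphi(x)=x$ on $\Gamma$, and take norms in $L^2(\pi)$. Each ordering has at most $\nu$ preimages under $\varphi$, so $\|f\circ\varphi\|\le\|f\|/2$. Hence $\|f\|\le2\|f-f\circ\varphi\|$.

Let $\mathcal E(f)=\sum_{\{y,z\}}\pi(y)\,p(y,z)\,(f(y)-f(z))^2$, where $p$ is the transition matrix of one step. Each interchange $\{y,z\}$ lies on at most $\nu$ of our paths, and $\pi(y)p(y,z)\ge n^{-2}\min\{\pi(y),\pi(z)\}$. The Cauchy–Schwarz inequality gives
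$$\|f\|^2\le4\|f-f\circ\varphi\|^2\le\mathcal E(f)/\gamma,\qquad1/\gamma=4\rho n^3\nu H .$$

The restriction of $p$ to the complement of $\Gamma$ is self-adjoint, and its largest eigenvalue is thus at most $1-\gamma$. Its entries are non-negative, so its norm is also at most $1-\gamma$. Starting from $x$, the probability of avoiding $\Gamma$ for $i$ steps is therefore at most $\pi(x)^{-1/2}(1-\gamma)^i$. Since $\pi(x)\ge\Lambda^{-\theta}/n!$ and $1/\gamma=n^{O(\Lambda^2\rho^2)}$, the theorem follows. □

## 3.2 Limits of Annealing

In this section the temperature is any positive constant, which may depend on the graph, and each proposal is one interchange or one relocation. If the initial ordering is drawn from $\pi$ conditioned on a set $\Omega$, stationarity gives, for every set $B$ and every step,
$$\Pr(\text{the current ordering is in }B)\le\pi(B)/\pi(\Omega).\tag{3.1}$$

We use the following result of Rose, Tarjan & Lueker (1976). If $H'\subsetneq H$ are triangulated graphs on the same vertices, then some edge of $H$ outside $H'$ can be deleted so that the graph remains triangulated. Such an edge $uv$ lies in a single maximal clique $C$. Deleting it lowers the total state space by at least
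$$q(C)\big(1-1/q(u)-1/q(v)\big)\ge0.\tag{3.2}$$

**Theorem 3** *There are graphs of treewidth $2$, with $M=50$ and $n=3N+5$ for every $N\ge3$, such that:*

1. *some $(N-2)$-optimal ordering has $S\ge(1+\Omega(1/N))S^*$;*
2. *for $\Lambda=M^6$ or $\Lambda=\infty$ and any constant temperature, annealing from some initial ordering needs $2^{\Omega(n)}$ expected steps to reach $S^*$.*

**Proof:** Take the cycle $z,a,h_1,\dots,h_N,b,z'$ and a vertex $y$ adjacent to $z$ and $z'$. Hang a path of $N$ further vertices from $a$, and another from $y$. Let $q(z)=q(z')=2$, $q(b)=3$ and $q(a)=4$, and give all other vertices $5$ states.

Every triangulation contains one obtained by cutting the cycle into triangles. Suppose that the latter has a chord with both ends in the chain $a,h_1,\dots,h_N,b$, and take an outermost such chord $uv$. It separates a triangle containing $z$ or $z'$ from a triangle whose third vertex is some $h_i$. Replacing it by the other diagonal saves
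$$7q(u)q(v)-10\big(q(u)+q(v)\big)\ge14 .$$
Without such chords we have a triangulation $H_x$, consisting of a triangle $zz'x$ and fans from $z$ and $z'$. Its cost is a constant plus $4q(x)$. So $H_b$ is optimal, $H_a$ costs $S^*+4$, and all other ways of cutting the cycle cost more.

Every non-edge of $H_b$ has an end with at least $4$ states, and every added edge lies in a triangle. By (3.2), a triangulated proper supergraph of $H_b$ costs at least $S^*+4$. Thus the optimal orderings are the perfect orderings of $H_b$, and all others have $S\ge S^*+4$. The same bound holds for $S_\Lambda$. Indeed, by Lemma 5 the minimum of $S_\Lambda$ is $S^*$, and an ordering with a heavy vertex exceeds it by at least $4$.

The cliques of $H_b$ form a single chain from one hanging path to the other, and a perfect ordering consumes this chain from its two ends. It has at most two choices at all but a bounded number of steps, and boundedly many at those. There are therefore $O(2^n)$ optimal orderings. In each of them one hanging path is finished before any $h_i$ is eliminated.

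In $H_a$, once $b$ is eliminated, the two hanging paths and the sequence $h_N,\dots,h_1$ can be interleaved freely. The set $\Omega$ of perfect orderings of $H_a$ thus has at least $(3N)!/N!^3=3^n/n^{O(1)}$ members.

For part 1, interleave the three sequences in $N$ rounds of three vertices. After $N-2$ relocations two rounds are intact. Some $h_i$ then precedes vertices of both hanging paths, so the ordering is not optimal and the cost has not fallen. Since $S^*=O(N)$, the claim follows.

For part 2, let $B$ be the set of non-optimal orderings one step from an optimal one. None has lower cost than the members of $\Omega$, so $\pi(B)/\pi(\Omega)\le|B|/|\Omega|\le n^{O(1)}(2/3)^n$. Apply (3.1) and average over the initial ordering. □

Part 1 shows that the dependence on $r$ in Corollary 1 is best possible. Part 2 shows that no constant temperature gives a running time polynomial in both $n$ and $1/\varepsilon$. It remains to justify the truncation.

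**Theorem 4** *There are arbitrarily large graphs of treewidth $3$, with $M=256$, on which annealing with cost $\log_2S$, at any constant temperature, needs $2^{\Omega(n)}$ expected steps from some initial ordering to reach $S\le2S^*$.*

**Proof:** Take three *hubs* with $4$ states and $N$ *leaves* with $2$ states, each leaf adjacent to all hubs. From one leaf $u$ hang a path of $N$ vertices with $16$ states. Then $S^*\le384N$. Call an ordering *good* if $S\le768N$.

An inner vertex of the path that precedes both its neighbours creates a maximal clique with $4096$ states. A good ordering has at most $3N/16$ such vertices, while a uniformly random ordering has $(N-2)/3$ on average. Generate the ordering from independent random keys, each of which affects at most three of these events. By the bounded differences inequality, the good orderings form a fraction $2^{-\Omega(N)}$ of all orderings.

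The orderings with the hubs last form a fraction at least $n^{-3}$ and have $S=O(N)$. Take them as $\Omega$ and the good orderings as $B$. Then (3.1) proves the theorem for $\theta\le\alpha N$, where $\alpha>0$ is a small constant.

Now let $\theta>\alpha N$. Call an ordering *trapped* if at least two hubs precede all leaves. A trapped ordering has $S\ge2^N$. Consider a step from a trapped ordering to one that is not trapped. Afterwards at most one leaf precedes the first hub.

- If one does, the clique of that hub contains three hubs and $N-1$ leaves.
- If none does, the clique of the first leaf contains two hubs and $N$ leaves.

In both cases $S\ge16\cdot2^N$. Let $B$ be the set of orderings this expensive, and let $\Omega$ consist of those with the hubs first and $u$ last. The members of $\Omega$ are trapped, form a fraction at least $n^{-4}$, and have $S=12\cdot2^N+O(N)\le13\cdot2^N$ for large $N$. Hence $\pi(B)/\pi(\Omega)\le n^4(13/16)^\theta$, and (3.1) completes the proof. □

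# Chapter 4. Conclusion

On belief graphs that admit bounded cliques, the total state space has no poor local minima. Relocating $r$ vertices at a time leaves a relative error of $O(1/r)$, and this order is attained. Annealing at a constant temperature finds the same improvements by single interchanges, and so reaches any fixed accuracy in polynomial time.

Two qualifications are necessary. Oversized cliques must carry a flat charge, since otherwise no single temperature both escapes from them and orders the rest of the graph. Also, the exact minimum can remain out of reach, because a slightly worse triangulation may have exponentially more orderings.

We have not determined whether a cooling schedule can replace the truncation, nor how the size of the neighbourhood must grow with $M$.
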